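# Robust Output-Feedback Stabilization under Sector-Bounded Uncertainty: Multivalued Equilibrium Networks Are Complete, Continuous Controllers Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent equilibrium network (REN) controllers are normally required to be well-posed, meaning that their implicit layer has exactly one solution. We show that this requirement can make robust stabilization impossible. The setting is a discrete-time, partially observed linear plant in feedback with time-varying sector-bounded nonlinearities. We give a 15-state plant that one memoryless ReLU network with a multivalued implicit layer stabilizes exponentially for sectors of every width, whichever solution it uses. No continuous causal controller stabilizes this plant for the sector $[-6,6]$, which excludes well-posed RENs of every size. Conversely, whenever a deterministic causal controller achieves uniform exponential stability, a multivalued ReLU REN with two states does so with an arbitrarily small loss in rate. Its implicit layer has at most $n_y+2$ solutions, where $n_y$ is the number of plant outputs. For each $n_y\ge3$, some plant requires at least $n_y-1$.

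## I. Introduction

Neural network controllers can be trained under a hard constraint of robust stability. Reference [1] does this for partially observed plants with sector-bounded nonlinearities, using a linear matrix inequality (LMI). It replaces the recurrent networks of [2] by RENs [3], whose neurons solve an implicit equation [4]. Later work covers dissipativity [5] and performance of static implicit controllers [6]. All of these works require the implicit equation to have a unique solution.

The LMI in [1] is sufficient for stability but not necessary. This leaves open whether larger networks and sharper certificates could eventually stabilize every plant that can be stabilized at all.

Results for neighboring problems suggest that they could. For structured uncertainty described by integral quadratic constraints, nonlinear output feedback stabilizes no more than linear feedback [7]. For pointwise time-varying uncertainty, nonlinear feedback can do better [8]. However, if the uncertainty is polytopic and the state is measured, a continuous piecewise linear gain suffices [9] and memory is not needed [10]. We show that with partial observations the answer is no, and that the obstacle is uniqueness of the solution.

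### 1) Contributions

All results concern discrete-time plants and deterministic controllers. The nonlinearities may vary in time unless stated otherwise.

- **Continuous controllers are incomplete (Theorem 1).** One explicit plant has infinite sector margin under a switching controller. At a fixed finite sector, every continuous controller admits an exponentially diverging trajectory, even with time-varying weights and unlimited memory. On modified plants, the failure of uniform exponential stability persists for smooth time-invariant nonlinearities, and on an open set of plant data.
- **Multivalued RENs are complete (Theorem 2).** If any causal controller gives uniform exponential stability, so does a bias-free ReLU REN with two states, at nearly the same rate and for every choice of solutions. For rational data, this yields a synthesis procedure that halts exactly on the stabilizable plants. We do not bound the number of neurons or the running time.
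- **The number of solutions needed is about $n_y$ (Theorems 2 and 3).** For ReLU RENs and $n_y\ge3$, its worst-case value lies between $n_y-1$ and $n_y+2$.

Obstructions to continuous feedback are classical for nonlinear plants [11]. For controllable driftless systems they disappear when the feedback may depend on time [12]. To our knowledge, Theorem 1 is the first obstruction for a linear plant with sector-bounded uncertainty that survives both time dependence and memory. Compared with [10], and with the two-state switching law of [13] for constant unknown parameters, Theorem 2 does not need the state to be measured.

We use several existing ideas. The examples rely on the dual effect of control on information [14]. The first also uses the fact that feedback switching can stabilize matrices whose determinants rule out open-loop switching [15]. The construction for Theorem 2 combines zooming quantizers [16] with norm estimators [17]. The count in Theorem 3 is in the spirit of topological complexity [18].

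### 2) Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $e_j$ for a coordinate vector, and $X^\dagger$ for the pseudoinverse. When the time argument is omitted, $x^+$ denotes $x(k+1)$.

## II. Partially Observed Plants with Sector-Bounded Nonlinearity

### A. Problem Formulation

We use the plant model of [1] after loop transformation:
$$x^+=Ax+B_1q+B_2u,\qquad y=C_1x,\qquad p=C_2x+Dq. \tag{1}$$
Here $x\in\mathbb R^{n_G}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $p,q\in\mathbb R^{n_\Delta}$. A trajectory is *admissible at level $\kappa$* if $|q_i(k)|\le\kappa|p_i(k)|$ for all $i$ and $k$. These are the trajectories covered by the sector quadratic constraint.

**Assumption 1.** The matrix $I-D\operatorname{diag}(\delta)$ is invertible for all $\delta\in[-\kappa,\kappa]^{n_\Delta}$.

Writing $q=\operatorname{diag}(\delta)p$, the admissible steps are exactly $x^+=Mx+B_2u$ with $M$ in a compact set $\mathcal M$. Our examples have $D=0$, so they satisfy Assumption 1 at every level.

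A *causal controller* is any sequence of maps $u(k)=\pi_k(y(0),\dots,y(k))$. It is *continuous* if each $\pi_k$ is continuous.

**Problem 1.** Find a causal controller that *stabilizes (1) at level $\kappa$*. This means that, for some $c$ and some rate $\rho\in(0,1)$, all admissible closed-loop trajectories satisfy
$$\|x(k)\|\le c\rho^k\|x(0)\|. \tag{2}$$

This is the guarantee that the LMI of [1] provides.

### B. Controller Parameterization

A REN with a continuous elementwise activation $\phi$ is
$$\begin{aligned}\xi^+&=A_K\xi+B_{K1}w+B_{K2}y,\\ u&=C_{K1}\xi+D_{K1}w+D_{K2}y,\\ w&=\phi(C_{K2}\xi+D_{K3}w+D_{K4}y).\end{aligned}\tag{3}$$
We write $\omega=(\xi,y)$. The REN is *well-posed* if $w=\phi(D_{K3}w+b)$ has exactly one solution for every $b$.

In that case $t\mapsto t-D_{K3}\phi(t)$ is a continuous bijection, so it is a homeomorphism by invariance of domain. Hence **a well-posed REN with a fixed initial state is a continuous controller**, with or without biases. For tanh and ReLU, uniqueness for every $\omega$ is already enough. The solution map then has a closed graph and bounded range, or a graph that is a finite union of polyhedra.

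We call (3) *solvable* if it has at least one solution for every $\omega$. A solvable REN *internally stabilizes* (1) if $\zeta=(x,\xi)$ satisfies $\|\zeta(k)\|\le c\rho^k\|\zeta(0)\|$ for all initial states, all admissible trajectories and *every* choice of solutions. With $\xi(0)=0$ and any causal rule for choosing solutions, it then solves Problem 1.

A *ReLU expression* is a function built from linear functions by linear combinations, maxima and minima. A *rule system* is a finite list of pairs $(g_j,f_j)$ of scalar and vector ReLU expressions in $\omega$. Rule $j$ applies if $g_j(\omega)\le0$, and it gives the output $(\xi^+,u)=f_j(\omega)$. We require that some rule applies at every $\omega$.

**Lemma 1.** *Every rule system is realized by a solvable ReLU REN (3). At each $\omega$, the solutions $w$ correspond bijectively to the distinct outputs of the applicable rules.*

*Proof.* Introduce neurons $w'=\phi(w')$ and $w''=\phi(w'')$, whose solutions are all nonnegative vectors. Let the output be $o=w'-w''$. Since $\max(s,t)=s+\phi(t-s)$, feedforward neurons can compute
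$$h=\sum_i\min(w'_i,w''_i)+\min_j\big(\|o-f_j(\omega)\|_1+\max(g_j(\omega),0)\big)\ \ge0.$$
Add one neuron $w_0=\phi(2w_0+h)$. Since $w_0,h\ge0$, this equation says that $w_0=h=0$. Finally, $h=0$ exactly when $o$ is the output of an applicable rule and $w',w''$ are its positive and negative parts. ∎

### C. Robustness of Stability

Call a set-valued map $R$ *regular* if it has a closed graph and nonempty values, is positively homogeneous, and satisfies $\|o\|\le L\|\omega\|$ for all $o\in R(\omega)$ and some $L$. Rule systems are regular. A regular controller gives a regular closed-loop map
$$\Phi(x,\xi)=\{(Mx+B_2u,\ \xi^+):\ M\in\mathcal M,\ (\xi^+,u)\in R(\xi,C_1x)\}.$$
The next lemma is a homogeneous form of a known robustness property [19].

**Lemma 2.** *Let $\Phi$ be regular, and let all solutions of $\zeta^+\in\Phi(\zeta)$ satisfy $\|\zeta(k)\|\le c\rho^k\|\zeta(0)\|$. For each $\bar\rho\in(\rho,1)$ there is an $\varepsilon>0$ with the following property. The same bound, with rate $\bar\rho$ and another constant, holds whenever every pair $(\zeta(k),\zeta(k+1))$ is within distance $\varepsilon\|\zeta(k)\|$ of the graph of $\Phi$.*

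*Proof.* For $\varepsilon\le1$, such sequences grow by a factor of at most $2L+1$ per step. Choose $T$ with $c\rho^T<\bar\rho^T$. Suppose that for arbitrarily small $\varepsilon$ some such sequence has $\|\zeta(0)\|=1$ and $\|\zeta(T)\|>\bar\rho^T$. A subsequence converges on $\{0,\dots,T\}$ to an exact solution with $\|\zeta(T)\|\ge\bar\rho^T$, which is a contradiction. So for small $\varepsilon$ we have $\|\zeta(k+T)\|\le\bar\rho^T\|\zeta(k)\|$ for all $k$. ∎

If $C_1$ has full row rank, Lemma 2 also covers small relative errors in the measurement. Indeed, $y+\tilde y$ is the exact measurement of the nearby state $x+C_1^\dagger\tilde y$.

## III. An Obstruction to Continuous Controllers

### A. The Plant

Let
$$F_1=\begin{bmatrix}1.5&-1\\0.15&0.8\end{bmatrix},\qquad F_2=\begin{bmatrix}1.5&1\\-0.15&0.8\end{bmatrix}.$$
Both have determinant $1.35$ and Frobenius norm less than $2$. Hence $\|F_jz\|\ge\frac23\|z\|$.

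The plant has states $z,a,a',b,b',b''\in\mathbb R^2$ and $\eta_1,\eta_2,e\in\mathbb R$. Its input is $u=(v,u_0)\in\mathbb R^2\times\mathbb R$, and its six nonlinearities have outputs $q^0,q^1,q^2\in\mathbb R^2$:
$$\begin{aligned}
&a^+=z,\quad (a')^+=a,&& b^+=v,\quad (b')^+=b,\quad (b'')^+=b',\\
&\eta_j^+=\mathbf 1^\top q^j,&& p^j=b-F_ja\qquad(j=1,2),\\
&e^+=\eta_1-u_0,&& p^0=e\mathbf 1,\\
&z^+=b''+q^0,&& y=(z,\ a',\ b',\ \eta_1-\eta_2).
\end{aligned}\tag{4}$$

The input $v(k)$ proposes a value for $z(k+4)$. The proposal is corrupted unless the controller cancels $\eta_1$, and only $\eta_1-\eta_2$ is measured. If $v=F_1z$ or $v=F_2z$, one of the $\eta_j$ vanishes and the difference reveals $\eta_1$. For any other proposal, both can contain a common error that is not seen.

### B. Stabilization for Every Sector

Write $z=(\sigma,\tau)$, and consider the memoryless controller
$$\begin{aligned}
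v&=F_1z\ \text{ if }\sigma\tau\ge0,\qquad v=F_2z\ \text{ if }\sigma\tau\le0,\\
u_0&=\eta_1-\eta_i,\qquad i\in\arg\min_{j}\|b'-F_ja'\|_1 .
\end{aligned}\tag{5}$$
It uses only $y$. It is a system of four rules, because $\sigma\tau\ge0$ is equivalent to $|\sigma-\tau|\le|\sigma+\tau|$. By Lemma 1 it is a solvable ReLU REN. The first line is a form of adaptive delta modulation, with step size $|\tau|$.

**Lemma 3.** *Under the switching rule in (5), all solutions of $z^+=F_jz$ satisfy $\|z(k)\|\le c\,(79/80)^k\|z(0)\|$ for some $c$.*

*Proof.* In both cases,
$$|\sigma^+|=\big|1.5|\sigma|-|\tau|\big|,\qquad |\tau^+|=0.15|\sigma|+0.8|\tau|.$$
Let $z\ne0$ and $t=|\sigma|/|\tau|$. After one step $t\le10$, and thereafter $t^+=|1.5t-1|/(0.8+0.15t)$. For $5/4\le t\le10$,
$$t-t^+=\frac{0.15t^2-0.7t+1}{0.8+0.15t}>\frac1{13}.$$
So $t\le5/4$ after a bounded number of steps. In that region $t^+\le5/4$ and $|\tau^+|\le\frac{79}{80}|\tau|$. ∎

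### C. Trajectories Forced on a Continuous Controller

Fix a causal controller $\pi$. Given vectors $z_0,z_1,\ldots\in\mathbb R^2$, define a measurement record and the inputs $u=\pi(y)$ recursively as follows:

- $z(4i)=z_i$ and $z(1)=z(2)=z(3)=0$;
- $z(k+4)=v(k)$ when $k$ is not a multiple of $4$;
- $(a',b')(k+2)=(z,v)(k)$, and $(a',b')=0$ at times $0$ and $1$;
- $\eta_1-\eta_2=0$ at all times.

Then $v(4i)$ is a function $\psi_i$ of $(z_0,\dots,z_i)$, and it is continuous if $\pi$ is. Call a finite or infinite sequence *feasible* if each of its steps satisfies
$$\|z_{i+1}-\psi_i\|_\infty\le36\,d_i,\qquad d_i=\min_{j}\|\psi_i-F_jz_i\|_1. \tag{6}$$

**Lemma 4.** *The record of a feasible infinite sequence is produced by a closed-loop trajectory of (4) that is admissible at level $6$. This trajectory starts with $z(0)=z_0$ and all other states zero.*

*Proof.* Set $q^1=q^2=0$ except at times $4i+1$, and $q^0=0$ except at times $4i+3$.

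At time $4i+1$ we have $p^j=\psi_i-F_jz_i$. So $\mathbf 1^\top q^j$ can take any value of modulus at most $6\|p^j\|_1$. Give both sums the same value $\pm6d_i$, which keeps $\eta_1-\eta_2=0$. The record determines $u_0(4i+2)$, so one of the two signs gives $|e(4i+3)|\ge6d_i$. By (6), the choice $q^0(4i+3)=z_{i+1}-\psi_i$ is then admissible, and it gives $z(4i+4)=z_{i+1}$. The other entries of the record follow directly from (4). ∎

**Theorem 1.** *Consider the plant (4).*

*(a) The REN (5) internally stabilizes it at every level $\kappa>0$, with rate $(79/80)^{1/4}$.*

*(b) For every continuous causal controller, some closed-loop trajectory admissible at level $6$ satisfies $\|x(k)\|\ge1.1^{k/40}$ for infinitely many $k$. In particular, no well-posed REN stabilizes it at level $6$.*

*Proof.* (a) Suppose that $v(k)=F_jz(k)$. At time $k+2$ the minimum in (5) is zero. Any minimizing index $i$ therefore has $p^i(k+1)=0$, so $\eta_i(k+2)=0$. Hence $e(k+3)=0$ and $q^0(k+3)=0$, whatever $\kappa$ is.

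Thus $z(k+4)=F_jz(k)$ for all $k\ge0$, and Lemma 3 applies to each residue class modulo $4$. The states at times $k\le3$ are bounded by a multiple of $\|x(0)\|$. At later times, the states other than $z$ are bounded by a multiple of the three previous values of $\|z\|$. These multiples depend on $\kappa$, but the rate does not.

(b) A *family of size $S$ at round $i$* is a continuous path of feasible sequences $(z_0(t),\dots,z_i(t))$, $t\in[0,1]$, such that $z_i(t)$ is affine in $t$ and
$$\big|\det[z_i(0),z_i(1)]\big|\ge S,\qquad \|z_i(t)\|^2\ge S\ \text{ for all }t.$$
The path $z_0(t)=(1,t)$ is a family of size $1$. We show that a family of size $S$ yields one of size $1.1S$ within five rounds, each of whose members extends a member of the old family.

At the current round, with last entry $z(t)$ and proposal $\psi(t)$, consider the continuous function
$$h(t)=\|\psi(t)-F_1z(t)\|_1-\|\psi(t)-F_2z(t)\|_1 .$$
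If $h$ has no zero, the same index $j$ attains the minimum in (6) for all $t$. We then append $F_jz(t)$, which is feasible and affine in $t$. We repeat this until $h$ has a zero or five entries have been appended.

*Case 1: $h(t^*)=0$ after at most four entries.* Keep only the member $t^*$. Its last entry satisfies $\|z\|\ge(2/3)^4\sqrt S$. The two distances in (6) are equal, so
$$2d\ge\|(F_1-F_2)z\|_1=0.3|\sigma|+2|\tau|\ge0.3\|z\|.$$
Hence $r:=36d\ge\frac{16}{15}\sqrt S$. Append $\psi+r(\pm1,t)$, $t\in[0,1]$, with the sign of the first coordinate of $\psi$ (either sign if it is zero). This is feasible. Its first coordinate is constant with modulus at least $r$, and its second coordinate changes by $r$. So the new family has size $r^2>1.1S$.

*Case 2: five entries were appended.* The endpoints $z_A,z_B$ of the last segment satisfy
$$|\det[z_A,z_B]|\ge1.35^5S>4.4S.$$
Label them so that $\|z_A\|\ge\|z_B\|$. Then $\|z_A\|^2>4.4S$. Keep the quarter of the segment next to $z_A$. This divides the determinant by $4$, and every remaining point has norm at least $\frac34\|z_A\|-\frac14\|z_B\|\ge\frac12\|z_A\|$. So the new family has size $1.1S$.

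We obtain families of size $1.1^n$ at rounds $i_n$ with $n\le i_n\le5n$. Each is a nonempty compact set of sequences, and truncation maps it continuously into the previous one. By compactness, some infinite feasible sequence has a prefix in every family. It satisfies $\|z_{i_n}\|\ge1.1^{n/2}$. Lemma 4 gives the claim at the times $k=4i_n\le20n$. ∎

### D. Time-Invariant Nonlinearities and Perturbed Plants

The separation does not depend on time variation of the nonlinearities.

**Proposition 1.** *Add to (4) an unmeasured state $\chi^+=\chi/2$, and add $\chi$ to every entry of $p$. The REN (5) internally stabilizes this plant at every level. No continuous controller achieves (2), with common $c$ and $\rho$, for all smooth time-invariant nonlinearities $q_i=\Delta_i(p_i)$ in the sector $[-7,7]$.*

*Proof.* Rescaling $\chi$ makes its coupling into $p$ arbitrarily small. The first claim therefore follows from Theorem 1(a) and Lemma 2.

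For the second claim, take the trajectory of Theorem 1(b) up to a time $T$. For all small $\chi(0)$ outside a finite set, and for each $i$, the numbers $\tilde p_i(k)=p_i(k)+2^{-k}\chi(0)$ with $k<T$ are nonzero and distinct. They also satisfy $|q_i(k)|\le7|\tilde p_i(k)|$. Bump functions with disjoint supports then give a smooth $\Delta_i$ in the sector with $\Delta_i(\tilde p_i(k))=q_i(k)$.

The original states, the measurements and the inputs are unchanged. So (2) would give $\|x(T)\|\le c\rho^T\|x(0)\|$ as $\chi(0)\to0$, for every $T$. This contradicts Theorem 1(b). ∎

Nor does it depend on the exact zeros in the matrices of (4).

**Proposition 2.** *For each $K\ge6$ there is a nonempty open set of matrices $(A,B_1,B_2,C_1,C_2)$, with $D=0$, $n_G=16$ and $n_\Delta=262$, that has the following property. The REN (5) internally stabilizes every plant in the set at level $K$, and no continuous controller stabilizes any of them at level $6$.*

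*Proof.* Add to (4) an unmeasured state $f^+=u_0$, and let $Px=(b,f)$. Then $PB_2=I$ and $Px(k)=u(k-1)$. For each pair $(i,j)$ of state indices, add a nonlinearity with input $x_j$ whose output enters $x_i^+$ with weight $\varepsilon$. Call this plant $G_\varepsilon$. Since $C_1$ has full row rank, Lemma 2 gives the first claim for some small $\varepsilon>0$ and all plants near $G_\varepsilon$. Fix this $\varepsilon$.

Let $G'$ be near $G_\varepsilon$. The matrix $E=C_1'B_2'$ is small because $C_1B_2=0$. A change of coordinates near the identity makes $B_2'=B_2$. Then $N=C_1'-C_1-EP$ satisfies $NB_2=0$. Passing to the coordinates $(I+(C_1+EP)^\dagger N)x$ keeps $B_2'=B_2$ and makes $C_1'=C_1+EP$.

Given a continuous controller for $G'$, feed it $y(k)+Eu(k-1)$, with $u(-1)=0$. This is a continuous controller for (4). Take its diverging trajectory, which has $b(0)=0$, and set $f(0)=0$. We reproduce this trajectory in $G'$.

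Use the same gains $\delta_i(k)$ in the six original nonlinearities. The remaining error in the state update is $o(1)\|x\|$ as $G'\to G_\varepsilon$. Choose $j$ with $|x_j|$ maximal. The 16 nonlinearities $(i,j)$ have inputs of modulus at least $\|x\|/5$ and act through a matrix close to $\varepsilon I$. They can therefore cancel the error admissibly. Along this trajectory the output of $G'$ is $y(k)+Eu(k-1)$, as required. ∎

## IV. Synthesis of Multivalued Controllers

Throughout this section Assumption 1 holds, and a causal controller $\pi$ satisfies (2). No regularity of $\pi$ is assumed.

Projecting $u$ onto $(\ker B_2)^\perp$ does not change the state trajectories. After this projection, (1) and (2) give a constant $c_1$ such that
$$\|y(k)\|,\ \|u(k)\|<c_1\rho^k\qquad\text{whenever }\|x(0)\|\le1.$$
Taking $x(0)=0$ shows that $\pi$ responds to the zero record with zero inputs. Hence every admissible trajectory with $y=0$ and $u=0$ satisfies (2).

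### A. Finite Decision Trees

Consider a finite rooted tree whose leaves all have depth $T$. Each edge leaving a node of depth $k$ carries an input $\bar u$ with $\|\bar u\|\le c_1\rho^k$. It also carries a closed ball $\{y:\|y-\bar y\|\le\epsilon\}$ contained in $\{y:\|y\|\le c_1\rho^k\}$.

We define recursively when a node *handles* a state $x$. A leaf handles every state. Any other node handles $x$ if both of the following hold:

1. $C_1x$ lies in the interior of the ball of some outgoing edge.
2. For every outgoing edge whose ball contains $C_1x$, the child handles all of $\mathcal Mx+B_2\bar u$.

**Lemma 5.** *For every $T\ge1$ there is such a tree whose root handles every $x$ with $\|x\|\le1$.*

*Proof.* For a record $h=(y(0),\dots,y(k-1))$, let $S_h$ be the set of states $x(k)$ consistent with $\|x(0)\|\le1$, with $\pi$ and with $h$. These sets are compact, because
$$S_{hy}=\mathcal M\{x\in S_h:C_1x=y\}+B_2\pi_k(h,y).$$
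We show by backward induction on $k$ that each nonempty $S_h$ has an open neighborhood $U_h$ handled by the root of a finite subtree at depth $k$. For $k=T$, take $U_h=\mathbb R^{n_G}$.

Let $k<T$ and $\bar y\in C_1S_h$, and put $\bar u=\pi_k(h,\bar y)$. The set
$$O_{\bar y}=\{x:\mathcal Mx+B_2\bar u\subset U_{h\bar y}\}$$
is open because $\mathcal M$ is compact. It contains $\{x\in S_h:C_1x=\bar y\}$. Since $S_h$ is compact, there is an $\epsilon_{\bar y}>0$ such that $O_{\bar y}$ contains every $x$ with
$$\operatorname{dist}(x,S_h)\le\epsilon_{\bar y}\quad\text{and}\quad\|C_1x-\bar y\|\le\epsilon_{\bar y}.$$
Decrease $\epsilon_{\bar y}$ so that $\|\bar y\|+\epsilon_{\bar y}\le c_1\rho^k$.

Finitely many of the open balls with center $\bar y$ and radius $\epsilon_{\bar y}$ cover $C_1S_h$. Use their closures, with the corresponding inputs and subtrees, as the edges. Let $U_h$ consist of the states whose output lies in one of these open balls and whose distance to $S_h$ is less than the smallest of their radii. ∎

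The tree needs an upper bound on $\|x\|$. The next lemma lets the controller obtain one from its own signals.

**Lemma 6.** *For each $\lambda\in(\rho,1)$ there are $T_0$ and $L$ such that, for every multiple $T$ of $T_0$, every admissible trajectory with arbitrary inputs satisfies*
$$\|x(T)\|\le\lambda^T\|x(0)\|+L\sum_{k<T}\lambda^{T-k}\big(\|y(k)\|+\|u(k)\|\big). \tag{7}$$

*Proof.* Choose $T_0$ with $c\rho^{T_0}<\lambda^{T_0}$. Suppose that (7) fails at $T=T_0$ for arbitrarily large $L$. Normalize the violating trajectories so that $\|x(0)\|+\sum_{k<T_0}\|u(k)\|=1$. They are then bounded, so their inputs and outputs tend to zero. A limit has $\|x(0)\|=1$, zero inputs and outputs before time $T_0$, and $\|x(T_0)\|\ge\lambda^{T_0}$. This contradicts (2). Iterating the inequality for $T_0$ gives it for all multiples. ∎

### B. A Controller with Two States

**Lemma 7.** *For each $\rho_1\in(\rho,1)$, some regular set-valued controller with $\xi\in\mathbb R^2$ internally stabilizes (1) with rate $\rho_1$.*

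*Proof.* Fix $\lambda\in(\rho,\rho_1)$, and take $T_0$ and $L$ from Lemma 6. Set
$$c_2=\frac{2Lc_1}{1-\rho/\lambda},\qquad \Gamma=\max(1,2L).$$
Choose a multiple $T$ of $T_0$ with $(2c_2+1)\lambda^T\le\mu:=\rho_1^T$, and take the tree of Lemma 5.

*The controller.* It stores a scale $r\ge0$ and a mode $\nu$. The modes are the non-leaf nodes and fallback modes $\partial_1,\dots,\partial_{T-1}$. Moving to a leaf or to $\partial_T$ means returning to the root. There are two kinds of step.

- *Tree step.* At a node, if $\|y-r\bar y\|\le r\epsilon$ for an outgoing edge, apply $u=r\bar u$ and move to its child. Set $r^+=\mu r$ if the child is a leaf, and $r^+=r$ otherwise.
- *Fallback step.* This applies in mode $\partial_k$. It also applies at a node of depth $k$ if $\|y-r\bar y\|\ge r\epsilon$ for all outgoing edges. Apply $u=0$, set $r^+=\Gamma(r+\|y\|)$, and move to $\partial_{k+1}$.

Number the modes, and store the new state as $\xi^+=r^+(1,\nu^+)$. Cover $\mathbb R^2$ by closed cones $K_\nu$ such that $(1,\nu)$ lies only in $K_\nu$. From an arbitrary $\xi$, the controller reads $r=|\xi_1|$ and any $\nu$ with $\xi\in K_\nu$. All conditions are closed and homogeneous, and some step always applies. So the controller is regular.

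*Start-up.* As long as $r=0$ and $y=0$, we have $u=0$ and $\xi^+=0$, and $x$ obeys (2). At the first step with $r>0$ or $y\ne0$, we get $r^+>0$. From then on $r$ stays positive, the mode is read unambiguously, and the root is visited every $T$ steps. Over any $T$ steps, $\|x\|+r$ grows by at most a fixed factor $c_3$. It therefore suffices to bound the values $X_j=\|x\|$ and $r_j=r$ at successive visits to the root.

*One block.* At a tree step of depth $k$, both $\|y\|$ and $\|u\|$ are at most $c_1\rho^kr_j$. Let $Y_j$ be the sum of $\|y\|$ over the fallback steps of the block. By (7),
$$X_{j+1}\le\lambda^TX_j+c_2\lambda^Tr_j+LY_j .$$
Whether or not a fallback step occurs, $r_{j+1}\ge\mu r_j+2LY_j$. By the choice of $T$,
$$X_{j+1}-\tfrac12r_{j+1}\le\lambda^T\big(X_j-\tfrac12r_j\big).$$
So $E_j=\max(X_j-r_j/2,\,0)$ satisfies $E_{j+1}\le\lambda^TE_j$.

If no fallback step occurs, then $r_{j+1}=\mu r_j$. If one occurs, the root does not handle $x/r_j$, so $X_j>r_j$. In that case $r_{j+1}\le c_3(X_j+r_j)\le4c_3E_j$. In both cases,
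$$r_{j+1}\le\mu r_j+4c_3E_j .$$
Since $\lambda^T<\mu$ and $X_j\le E_j+r_j/2$, the sum $X_j+r_j$ is at most a fixed multiple of $\mu^j(X_0+r_0)$. ∎

### C. Completeness

We now put the controller in a fixed form, in which the largest of several linear scores selects the output:
$$(\xi^+,u)=(\alpha_j^\top\omega)\,\beta_j,\qquad j\in\arg\max_{i}\ \alpha_i^\top\omega. \tag{8}$$

**Theorem 2.** *Let Assumption 1 hold, and suppose that some causal controller stabilizes (1) at level $\kappa$ with rate $\rho$. For every $\bar\rho\in(\rho,1)$ there are finitely many rational vectors $\alpha_j\in\mathbb R^{2+n_y}$ and $\beta_j\in\mathbb R^{2+n_u}$ such that (8) internally stabilizes (1) at level $\kappa$ with rate $\bar\rho$. This controller is a solvable ReLU REN with two states, and its implicit layer has at most $n_y+2$ solutions at every $\omega$.*

*Proof.* Discard redundant outputs so that $C_1$ has full row rank, and let $N=n_y+2$. Let $R$ be the controller of Lemma 7 for some $\rho_1\in(\rho,\bar\rho)$.

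For a small $\delta>0$, choose rational vectors $\alpha_j\in\mathbb R^N$ with three properties:

- each $\|\alpha_j\|$ is at most $1+\delta$;
- every unit vector is within $\delta$ of some $\alpha_j$;
- no $N+1$ of them lie in an affine hyperplane.

Choose a rational $\beta_j$ within $\delta$ of an element of $R(\alpha_j)$.

Let $\|\omega\|=1$, let $j$ be a maximizing index, and put $t=\alpha_j^\top\omega$. Then $1-\delta\le t\le1+\delta$, and
$$\|t\alpha_j-\omega\|^2=1-2t^2+t^2\|\alpha_j\|^2=O(\delta).$$
Also, $t\beta_j$ is within $O(\delta)$ of $R(t\alpha_j)$. By homogeneity, (8) is therefore the controller $R$ with relative errors $O(\sqrt\delta)$ in its argument and its output. For small $\delta$, Lemma 2 gives internal stability with rate $\bar\rho$.

The controller (8) is a rule system, with $g_j=\max_i\alpha_i^\top\omega-\alpha_j^\top\omega$. At $\omega\ne0$, the maximizing vectors $\alpha_j$ lie in an affine hyperplane, so there are at most $N$ of them. At $\omega=0$, the only output is zero. Lemma 1 completes the proof. ∎

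Evaluating (8) takes one maximization, so no fixed-point iteration is needed. The discontinuity is essential. Replacing the maximization by a softmax at any temperature gives a continuous controller, and Theorem 1(b) then applies.

### D. Synthesis Procedure

Enumerate all rational controllers (8) together with all horizons $T\ge1$. Stop when every admissible closed-loop trajectory satisfies
$$\|\zeta(T)\|_\infty\le\tfrac12\|\zeta(0)\|_\infty. \tag{9}$$

**Corollary 1.** *For rational plant data and a rational $\kappa$ satisfying Assumption 1, this procedure halts if and only if Problem 1 has a solution. When it halts, it returns an internally stabilizing REN.*

*Proof.* Once the maximizing indices and the signs of the $p_i(k)$ are fixed for $k<T$, all constraints on a trajectory are linear. So (9) is decided by finitely many rational linear programs. Since growth per step is bounded, (9) implies internal stability. Conversely, the controller of Theorem 2 satisfies (9) for large $T$. ∎

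## V. The Number of Solutions

We now show that the bound $n_y+2$ is nearly the best possible. For $J\ge2$, let
$$\Pi=I-\tfrac1J\mathbf 1\mathbf 1^\top,\qquad g=\big(J-1+\tfrac1{8J}\big)^{-1}.$$
Consider the plant with states $a,b,d\in\mathbb R^J$ and $s,\ell,\eta,\theta\in\mathbb R$, and input $(v,u_0)\in\mathbb R^J\times\mathbb R$:
$$\begin{aligned}
&a^+=q^0\mathbf 1+\tfrac12\Pi q^a,&&p^0=s,\quad p^a=s\mathbf 1,\\
&b^+=a-v,\quad \ell^+=\mathbf 1^\top q^b,&&p^b=b,\\
&d^+=v,\quad \eta^+=\mathbf 1^\top q^d,\quad \theta^+=\textstyle\sum_j j\,q^d_j,&&p^d=d,\\
&s^+=g\big(\ell+J(\theta-u_0)\big),&&y=(a,\eta).
\end{aligned}\tag{10}$$
It has $n_y=J+1$ outputs. The sensor $\eta$ reads only the sum of the errors caused by the $J$ entries of $v$. It determines $\theta$ only if at most one entry is used.

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [20]. It states that closed subsets $Z_1,\dots,Z_J$ of a simplex with $J$ vertices have a common point if, for every index set $I$, the face spanned by the vertices in $I$ lies in $\bigcup_{j\in I}Z_j$.

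**Theorem 3.** *The plant (10) can be stabilized at level $1$. Consider any solvable REN, with or without biases, whose activation is ReLU or is bounded and continuous. Suppose that its implicit layer has at most $J-1=n_y-2$ solutions at every $\omega$. Then, for every initial controller state and every causal rule for choosing solutions, some trajectory admissible at level $1$ is unbounded.*

*Proof.* *Stabilization.* At each time choose $j$ with $|a_j|$ maximal and apply $v=a_je_j$. Two steps later apply $u_0=j\eta$, which equals $\theta$. Set $u_0=0$ at times $0$ and $1$.

The entries of $\frac12\Pi q^a$ sum to zero and have modulus at most $|s|$. Hence $\|a^+\|_1=J|s|$ when $q^0=\pm|s|$. By convexity in $q^0$, we always have $\|a^+\|_1\le J|s|$. Removing the largest entry of $a$ leaves $\|b(k+2)\|_1\le(J-1)|s(k)|$. So
$$|s(k+4)|\le g(J-1)|s(k)|,\qquad g(J-1)<1.$$
After the first three steps, the other states are bounded by multiples of recent values of $|s|$. This gives (2).

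*Lower bound.* Start with $s(0)=1$ and all other plant states zero. We take $q^0,q^a$ nonzero only at times $4i$, and $q^b,q^d$ nonzero only at times $4i+2$. We keep $\eta=0$ throughout.

Let $S=|s(4i)|>0$. Taking $q^0=S$ and $q^a=2(a-S\mathbf 1)$, we can make $a(4i+1)$ any point of the simplex
$$\Sigma=\Big\{a:\ \mathbf 1^\top a=JS,\ \ a_j\ge\big(1-\tfrac1{2J}\big)S\ \text{ for all }j\Big\}.$$
The controller state $\xi(4i+1)$ does not depend on this choice.

Let $m(v)$ be the second largest of $|v_1|,\dots,|v_J|$. Call $v$ *good* for $a$ if
$$\|a-v\|_1+J\,m(v)\le\big(J-1+\tfrac1{4J}\big)S .$$
Suppose that $v$ is good and $|v_j|$ is maximal. Since
$$\|a-v\|_1\ge JS-a_j-(J-1)m(v)+|a_j-v_j|,$$
we obtain
$$|a_j-v_j|+m(v)\le a_j-\big(1-\tfrac1{4J}\big)S. \tag{11}$$
In particular $v_j>m(v)$, so the index $j$ is unique.

Let $Z_j$ be the set of $a\in\Sigma$ at which some solution of the implicit layer gives a good $v$ with this index $j$. This set is closed. For ReLU it is a projection of a finite union of polyhedra, and for a bounded activation it is a projection of a compact set. By (11), $Z_j$ misses the facet $a_j=(1-\frac1{2J})S$.

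If the sets $Z_j$ covered $\Sigma$, the KKM lemma would give a point in all of them. The implicit layer would have $J$ distinct solutions there, contrary to the hypothesis. So there is an $a\in\Sigma$ at which no solution is good. Choose this $a$, and let $v$ be the controller's response.

Let $j$ and $l$ index the two largest values of $|v_i|$. At time $4i+2$, take $q^d=\pm m(v)(e_j-e_l)$. This keeps $\eta=0$, so $u_0(4i+3)$ does not depend on the sign. One sign gives $|\theta-u_0|\ge m(v)$. Choose $q^b$ so that $\ell=\pm\|a-v\|_1$ has the sign of $\theta-u_0$. Then
$$|s(4i+4)|\ge g\big(\|a-v\|_1+Jm(v)\big)>\frac{J-1+\frac1{4J}}{J-1+\frac1{8J}}\,S .$$
The factor exceeds $1$ and does not depend on $i$, so $s$ is unbounded. ∎

## VI. Conclusion

For discrete-time, partially observed plants with time-varying sector-bounded nonlinearities, well-posedness is a real restriction on REN controllers. It can reduce an infinite sector margin to a finite one, and no increase in network size or improvement of the certificate can recover the loss. When the implicit layer may have several solutions, ReLU RENs with two states stabilize every plant that a causal controller can stabilize uniformly exponentially. The number of solutions needed in the worst case is $n_y$ up to an additive constant.

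The synthesis procedure here is an existence result and is not efficient. We leave open how to train the controllers (8) under a tractable certificate, and whether the obstruction occurs with a single scalar nonlinearity.

## References

[1] N. Junnarkar, H. Yin, F. Gu, M. Arcak, and P. Seiler, "Synthesis of stabilizing recurrent equilibrium network controllers," arXiv:2204.00122, 2022.

[2] F. Gu, H. Yin, L. El Ghaoui, M. Arcak, P. Seiler, and M. Jin, "Recurrent neural network controllers synthesis with stability guarantees for partially observed systems," *Proc. AAAI*, 2022.

[3] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, 2024.

[4] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai, "Implicit deep learning," *SIAM J. Math. Data Sci.*, 2021.

[5] N. Junnarkar, M. Arcak, and P. Seiler, "Synthesizing neural network controllers with closed-loop dissipativity guarantees," arXiv:2404.07373, 2024.

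[6] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

[7] A. V. Savkin and I. R. Petersen, "Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty," *IEEE Trans. Autom. Control*, 1995.

[8] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, 1999.

[9] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Trans. Autom. Control*, 1994.

[10] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[11] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

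[12] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, 1992.

[13] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[14] A. A. Feldbaum, "Dual control theory, I," *Autom. Remote Control*, 1960.

[15] D. P. Stanford and J. M. Urbano, "Some convergence properties of matrix sets," *SIAM J. Matrix Anal. Appl.*, 1994. See also R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," arXiv:1601.08141, Example 1.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[17] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, 1997.

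[18] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, 2003.

[19] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Syst. Control Lett.*, 2004.

[20] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.*, 1929.
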